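# THE NUMBER OF PARAMETER CHANGES FOR AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

In this paper we ask how often the parameter of the $\ell_1$ exact penalty function must be changed before successive local minimizations reach a feasible point. Each minimization may follow any curved path in its initial level set. Suppose that the data are polynomials of bounded degree in a fixed number $n$ of variables, and that at most $n$ of the $m$ constraints are active at any point. We show that $O(m^n)$ changes are then enough whenever any number is.

We also construct quadratic problems on which alternating between two parameter values succeeds, while every successful sequence of values in $(0,1]$ must raise the parameter many times. In one explicit family the number of increases is exponential in $n$. In a second family it is of order $m^n$ for each fixed $n\ge2$, provided that each minimization ends at a point which is optimal within a ball of prescribed radius. Under that stopping rule the order of the upper bound is sharp.

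*Key words:* Nonlinear Programming, Exact Penalty Function, Penalty Parameter, Infeasible Local Minimizer, Lower Bound.

## 1. Introduction

Consider the problem, in $n$ variables and with $m$ constraints,

$$\begin{array}{ll}\text{minimize}& f(x),\\ \text{subject to}&\phi_i(x)\ge0,\quad i\in M_1,\\ &\phi_i(x)=0,\quad i\in M_2,\end{array}\tag{1}$$

together with its penalty function

$$p(x,\mu)=\mu f(x)+v(x),\qquad v(x)=\sum_{i\in M_1}\max(0,-\phi_i(x))+\sum_{i\in M_2}|\phi_i(x)|.\tag{2}$$

Coleman and Conn [5] gave optimality conditions for $p$. They also exhibited an infeasible point which is not a local minimizer and yet has no descent direction for any small $\mu$. The usual remedy of reducing $\mu$ fails there, and they suggested a nonlinear step or a perturbation.

Suppose that nonlinear steps of every kind are allowed. Infeasible local minimizers remain, and the choice of $\mu$ is still available as a means of leaving them. Our purpose is to determine how much this can cost.

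A *stage* with parameter $\mu>0$ leads from $x$ to a local minimizer of $p(\cdot,\mu)$ along a continuous path on which $p(\cdot,\mu)\le p(x,\mu)$. A *run* is a sequence $x^0,\dots,x^N$ in which a stage with parameter $\mu_j$ leads from $x^{j-1}$ to $x^j$. For $\rho>0$, a point is *$\rho$-stable* if it minimizes $p(\cdot,\mu)$ over the closed ball of radius $\rho$ about itself, so that no perturbation of that size improves it. A run is $\rho$-stable if every stage ends at such a point. We prove the following.

1. For polynomial data of bounded degree in fixed dimension, with at most $n$ constraints active at any point, every run can be shortened to $O(m^n)$ stages (Section 2).
2. There are quadratic problems on which every run with $\mu=\frac34,\frac14,\frac34,\dots$ reaches feasibility, but no run with parameters in $(0,1]$ does so with fewer than $2^{n/2-11}$ *increases* of $\mu$ (Section 3).
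3. For each fixed $n\ge2$ there are quadratic problems on which the same alternation succeeds for $\rho$-stable runs, while every successful $\rho$-stable run with parameters in $(0,1]$ needs order $m^n$ increases (Section 4).

In both families every $\mu\in(0,1]$ is already *exact*, in the sense that the global minimizers of $p(\cdot,\mu)$ are the solutions of (1).

The steering rules of [3, 4] move the parameter in one direction and may end at an infeasible stationary point. Nonmonotone parameters have been proposed for augmented Lagrangians [2], and the following of local minimizers through jumps is treated in [7]. We know of no earlier bounds for the number of changes considered here. The exponentially long solution paths of Mairal and Yu [10] belong to convex problems, where one stage can replace the whole path. Jarre's exponential bound [9] counts straight steps on one fixed function, and such steps cost nothing in our setting.

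Two ingredients are borrowed. Repeated doubling of an angle underlies Nesterov's Chebyshev–Rosenbrock functions [8, 9]. The function (4) below is an instance of the Stoner–Wohlfarth energy from magnetic hysteresis [12], which we use as a ratchet.

## 2. An upper bound

**Theorem 1.** *For all $n$ and $d$ there is a constant $C$ with the following property. Let $f$ and the $m\ge1$ constraints be polynomials of degree at most $d$, and let at most $n$ constraints vanish at any point. Then stages can be deleted from any run so as to leave a run with the same first and last points and at most $Cm^n$ stages. The remaining stages keep their parameters and end points. In particular, $\rho$-stability is preserved.*

**Proof.** Here "bounded" means bounded in terms of $n$ and $d$. We use two standard facts.

- The constraints realize $O(m^n)$ sign vectors [11].
- A set defined by a first-order formula of bounded length, in polynomials of bounded degree, has a cylindrical decomposition into boundedly many cells, each of bounded description [1].

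We shall give one of $O(m^n)$ labels to every pair $(\mu,x)$ in which $x$ is a local minimizer of $p(\cdot,\mu)$. Any two pairs with the same label will be joined by a single stage.

(i) For a realized sign vector $\sigma$, let $X_\sigma$ be the set where it is realized. Let $Z_\sigma$ be the common zero set of the constraints with $\sigma_i=0$. Then $X_\sigma$ is relatively open in $Z_\sigma$, and on its closure $v$ equals a polynomial $g_\sigma$ of degree at most $d$. Decompose

$$\{(\mu,x)\mid \mu>0,\ x\text{ is a local minimizer of }\mu f+g_\sigma\text{ on }Z_\sigma\}$$

cylindrically, with $\mu$ as the first coordinate. Let $D$ be one of the boundedly many cells. Each fibre $D_\mu$ is a connected semialgebraic set of local minimizers, so $\mu f+g_\sigma$ has a constant value $\psi(\mu)$ on it.

Suppose that $D$ lies over an open interval. Every point of $D$ then lies on a continuous semialgebraic section $x(s)\in D_s$. Put $a(s)=f(x(s))$ and $b(s)=g_\sigma(x(s))$. These functions are analytic off a finite set.

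For each $s_0$, the function $s\mapsto s_0a(s)+b(s)$ has a local minimum at $s_0$. Hence $b'=-sa'$ off the finite set. The derivative of that function is therefore $(s_0-s)a'(s)$, which forces $a'\le0$. (This is the familiar monotonicity along penalty trajectories [6].) Since $\psi=sa+b$, we have $\psi'=a$ off the finite set, and hence everywhere by continuity.

Thus $\psi$ is concave and $f=\psi'(s)$ on all of $D_s$. On the closure $E_s$ of $D_s\cap X_\sigma$ we obtain

$$p(\cdot,\mu')=\psi(s)+(\mu'-s)\psi'(s).\tag{3}$$

By concavity, this does not increase as $s$ moves towards $\mu'$.

(ii) Order $\mathbf R^n$ lexicographically by $(\|y\|^2,y_1,\dots,y_n)$. Given a pair $(\mu,x)$, take $\sigma$ and $D$ with $x\in X_\sigma\cap D_\mu$. Let $y$ be the least point of the component of $E_\mu$ containing $x$, and let $\tau$ be its sign vector. Since $\sigma$ and $\tau$ differ only where $\tau_i=0$, each $\tau$ arises from at most $3^n$ vectors $\sigma$.

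Let $X_{\sigma\tau}$ be defined by the conditions $\operatorname{sgn}\phi_i=\sigma_i$ for just those $i$ with $\tau_i=0$. It coincides with $X_\sigma$ near every point of $X_\tau$. Therefore $(\mu,y)$ belongs to

$$Y=\{(s,w)\mid w\text{ is a locally least point of the closure of }D_s\cap X_{\sigma\tau}\}.$$

The set $Y$ has bounded description. Its fibres are finite, because an infinite semialgebraic set contains an arc that is strictly monotone for our order. So $Y$ consists of boundedly many points and graphs of continuous functions $y(s)$ on open intervals.

Let $I_\tau$ index the constraints that vanish somewhere on the closure of $X_\tau$. Cut these graphs into $O(1+|I_\tau|)$ points and arcs on which each $\phi_i$, $i\in I_\tau$, has constant sign. On any such piece, the values of $s$ with $y(s)\in X_\tau$ form a relatively open and closed set. Thus a piece that meets $X_\tau$ stays in $X_\tau$, and on it $y(s)\in E_s$.

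The label of $(\mu,x)$ consists of $\sigma$, $D$, $\tau$ and the piece containing $(\mu,y)$. Each pair $(\tau,i)$ with $i\in I_\tau$ is witnessed by the sign vector of a point in the closure of $X_\tau$. One sign vector witnesses at most $n3^n$ pairs. Hence $\sum_\tau|I_\tau|=O(m^n)$, and there are $O(m^n)$ labels.

(iii) Let $(\mu,x)$ and $(\mu',x')$ have the same label. Go from $x$ to $y(\mu)$ within $E_\mu$, follow $y(s)$ from $s=\mu$ to $s=\mu'$, and go on to $x'$ within $E_{\mu'}$. If $\mu=\mu'$, then $p(\cdot,\mu')$ is constant on this path. Otherwise it is nonincreasing, by (3).

So a stage with parameter $\mu'$ leads from $x$ to $x'$, and all stages between two with the same label can be deleted. When no deletion is possible, each label occurs at most twice. ∎

## 3. Exponentially many increases

Both examples rest on the function

$$P_s(\theta)=s\cos\theta-\sin2\theta,\qquad s=12\mu-6.\tag{4}$$

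It satisfies $P_{-s}(\theta+\pi)=P_s(\theta)$ and

$$P_s'(\theta)=4\sin^2\theta-s\sin\theta-2.$$

The values $\mu=\frac34$ and $\mu=\frac14$ give $s=3$ and $s=-3$, and

$$P_3'\le-1\ \text{ on }[0,\pi],\qquad P_{-3}'\le-1\ \text{ on }[\pi,2\pi].\tag{5}$$

Alternating between these values therefore drives $\theta$ forward.

Let $k\ge10$, $q=2^k$ and $W=200\cdot6^k$. We write $n=2k+2$ real variables as complex numbers $z_0,\dots,z_k$, and consider

$$\begin{array}{ll}\text{minimize}&6|z_k+1|^2,\\ \text{subject to}&W(|z_0|^2-1)=0,\\ &W(z_j-z_{j-1}^2)=0,\quad j=1,\dots,k,\\ &100q\operatorname{Im}z_0\ge0,\qquad -Q\ge0,\end{array}\tag{6}$$

where each complex equation stands for two real ones, and

$$Q=-6\operatorname{Re}z_k-\operatorname{Im}(z_k^2)+\tfrac q8\bigl(2+\operatorname{Re}z_0-2(\operatorname{Re}z_0)^2\bigr).$$

The data are quadratic, with integer coefficients of $O(n)$ bits. The starting point $x^0$ has $z_j=1$ for all $j$.

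**Theorem 2.** *Problem (6) has the following properties.*

(i) *Every $\mu>0$ is exact.*

(ii) *Every run from $x^0$ with parameters $\frac34,\frac14,\frac34,\dots$ reaches a feasible point within $2^k$ stages.*

(iii) *A run from $x^0$ with parameters in $(0,1]$ that reaches a feasible point has $\mu_{j+1}>\mu_j$ for at least $2^{k-10}$ indices $j$. This holds even if stages may stop at points that are not local minimizers.*

Put $t=\arg z_0$, $r_0=|z_0|^2-1$ and $r_j=z_j-z_{j-1}^2$, and regard $r$ as a real vector. Then $(t,r)$ are coordinates on

$$\Omega=\{x\mid \|r\|_1\le\tfrac12 3^{-k}\}.$$

**Claim 1.** *Let $0\le\mu\le1$. In $\Omega$, $p$ strictly decreases as a nonzero $r$ is scaled to zero with $t$ fixed. Outside the interior of $\Omega$, $p\ge100q$.*

**Proof.** Induction on $j$ gives

$$|z_j-e^{\mathrm i2^jt}|\le\sum_{l\le j}3^{j-l}|r_l|\le\tfrac12$$

in $\Omega$. For two points of $\Omega$ with the same $t$, the same induction gives $|z_j-z_j'|\le3^j\|r-r'\|_1$. The terms of $p$ other than $W\|r\|_1$ therefore have Lipschitz constant at most $39\cdot3^k+101q<W$ in $r$. The second assertion follows from $f\ge0$. ∎

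**Proof of Theorem 2.** On the curve $r=0$, with $\theta=qt$ and $h(t)=2+\cos t-2\cos^2t$, we have

$$Q=-6\cos\theta-\sin2\theta+\tfrac q8h(t),\qquad \mu f+Q=12\mu+P_s(\theta)+\tfrac q8h(t).\tag{7}$$

The derivative of the last term with respect to $\theta$ is at most $\frac38$ in absolute value.

(i) The point of the curve with $\theta=(q-1)\pi$ is feasible and has $f=0$. Since $f\ge0$, exactness follows.

(ii) The level sets of $p$ are compact, so a further stage is always possible. On the arc $r=0$, $0\le t\le\pi$, we have $p\le q$. By Claim 1, a stage starting on this arc stays in $\Omega$, has $\sin t\ge-\frac1{100}$ throughout, and ends on the curve.

Where $-\frac1{100}\le\sin t<0$, the penalty on $\operatorname{Im}z_0$ has slope at least $99q$ in absolute value, as a function of $t$. The other terms have slope at most $21q$. Hence the stage ends on the arc. Infeasible points of the arc have $Q>0$, so near them, along the arc, $p=\mu f+Q$.

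We show that if $x^1,\dots,x^j$ are infeasible, then $\theta(x^j)\in(i\pi,(i+1)\pi)$ for some $i\ge j$ with the parity of $j$. By (5) and (7), $\mu_jf+Q$ has negative derivative on every closed interval $[l\pi,(l+1)\pi]$ with $l\equiv j-1\pmod 2$. By induction, $x^{j-1}$ lies in one of these with $l\ge j-1$.

By Claim 1, every point of $\Omega$ with slightly smaller $\theta$ has a larger value of $p$ than $x^{j-1}$. The stage therefore cannot move behind $x^{j-1}$. An infeasible end point lies in none of those closed intervals, which completes the induction. As $\theta\le q\pi$, we obtain $j<q$.

(iii) Points of the curve with $\cos t\ge0$ have $Q\ge q/8-7>0$. A path to feasibility must therefore meet the boundary of $\Omega$ or the set $\operatorname{Re}z_0=0$. When it first does so, Claim 1 and (7) give $p\ge q/4-7$.

Initially $p\le q/8+18$. Within a stage $p$ does not exceed its starting value, and reducing $\mu$ does not raise it. An increase of $\mu$ at a point of $\Omega$ raises it by at most $\max_\Omega f<38$. The number of increases is therefore at least $(q/8-25)/38\ge2^{k-10}$. ∎

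**Remark.** Part (iii) uses only the height of a barrier. The point of the example is that every run with the alternating parameters crosses this barrier. Theorem 1 shows that, under its hypotheses, large coefficients alone cannot produce such behaviour.

## 4. Sharpness in fixed dimension

**Theorem 3.** *Let $n\ge2$ and $\rho>0$. There are $c,c'>0$, depending only on $n$, such that for all sufficiently large $m$ there exist a problem (1) and a point $x^0$ with the following properties.*

(i) *The objective is linear. There are at most $m$ constraints, all of the form $\phi_i\ge0$ with $\phi_i$ convex and of degree at most two. At most $n$ of them vanish at any point, and every $\mu\in(0,1]$ is exact.*

(ii) *A $\rho$-stable run from $x^0$ with parameters $\frac34,\frac14,\frac34,\dots$ can always be continued until it reaches a solution of (1), and it does so within $c'm^n$ stages.*

(iii) *Every $\rho$-stable run from $x^0$ with parameters in $(0,1]$ that reaches a feasible point increases $\mu$ at least $cm^n$ times.*

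We shall lay the function (4) along a trench of length about $L^n$, using only $O(L)$ constraints. The saving comes from the next lemma.

Call a smooth function on $\mathbf R^n$ *basic* if, for some index set $S$, it vanishes when $x_S$ lies outside a bounded set and is $2\pi$-periodic in each of the other variables.

**Lemma 1.** *Let $h$ be basic and $\varepsilon>0$. There is a constant $\Lambda$ such that, for every cube $B$ of side $\ell\ge1$, one can find at most $\Lambda\ell$ convex quadratics $\phi_i$ with these properties.*

(a) *Each $\phi_i$ is positive outside a slab between two parallel hyperplanes.*

(b) *The sum $u=\sum_i\max(0,-\phi_i)$ is $\Lambda$-Lipschitz on $\mathbf R^n$.*

(c) *On $B$, $u=h+\text{constant}+e$, where $|e|\le\varepsilon$ and $e$ is $\varepsilon$-Lipschitz.*

*The properties persist under sufficiently small changes in the constant terms of the $\phi_i$.*

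**Proof.** The Fourier series in the periodic variables converges in $C^1$. It therefore suffices to treat one nonconstant term $a(x_S)\cos(\xi^{\mathrm T}x+\varphi)$.

Choose $H\ge\max|a|$, and a smooth compactly supported $\chi:\mathbf R\to[0,1]$ with $\prod_{i\in S}\chi(x_i)=1$ on the support of $a$. Adding $H$ to our term gives

$$\Bigl[a(x_S)\cos(\xi^{\mathrm T}x+\varphi)+H\prod_{i\in S}\chi(x_i)\Bigr]+\sum_{j\in S}H\,(1-\chi(x_j))\prod_{i\in S,\ i<j}\chi(x_i).$$

Each summand has the form $G(Mx)$, where $M:\mathbf R^n\to\mathbf R^\nu$ is linear and nonzero. Here $G\ge0$ is smooth, is bounded together with its derivatives, and is supported within a bounded distance of the last coordinate axis.

Let $\omega(w)$ be the multiple of $\max(0,\lambda^2-\|w\|^2)$ with integral one. For small $\lambda$, the convolution $G*\omega$ is uniformly $C^1$-close to $G$. Fix such a $\lambda$, and form the Riemann sum

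$$\sum_{g\in\Delta\mathbf Z^\nu}\Delta^\nu G(g)\,\omega(w-g).$$

The gradient of $\omega$ is bounded, and is Lipschitz on each side of one sphere. The grid points for which $w-g$ is within $O(\Delta)$ of that sphere have total weight $O(\Delta)$. Hence the sum and its gradient (where defined) differ from those of $G*\omega$ by $O(\Delta)$, uniformly in $w$. The same count shows that changing each radius by less than $\Delta$ adds an error $O(\Delta)$.

Fix a small $\Delta$, and keep only the nonzero terms whose supports meet $M(B)$. There are $O(\ell)$ of them, and their supports have bounded overlap. After the substitution $w=Mx$, each is $\max(0,-\phi)$ for a convex quadratic $\phi$ satisfying (a). ∎

In what follows, $L$ is a large even integer. The constants $\kappa,\eta,\delta,r,K,\rho_0,\varepsilon,R$ are chosen in that order and do not depend on $L$.

**A property of (4).** For $s\ge0$, the function $P_s$ has a global maximizer $\theta_s\in[-\pi/4,0)$. To see this, note that $P_s\le s|\cos\theta|+|\sin2\theta|$, with equality on $[-\pi/2,0]$. Moreover $P_s$ increases on $[-\pi/2,-\pi/4]$, and $P_s'(0)=-2$. For $s<0$, put $\theta_s=\theta_{-s}+\pi$.

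The same comparison shows that every global maximizer lies in $[3\pi/4,\pi)$ modulo $\pi$. By compactness there is $\kappa\in(0,\frac1{10})$ such that

$$P_s(\theta)<P_s(\theta_s)-10\kappa\quad\text{if } |s|\le6\text{ and }\theta\in[0,2\pi/3]\ (\text{mod }\pi).\tag{8}$$

**The track.** List the $J=(L+1)^{n-1}$ vectors $(k_2,\dots,k_n)\in\{0,\dots,L\}^{n-1}$ in reflected Gray order $k^0=0,k^1,\dots,k^{J-1}$. In this order the successor of $k$ is obtained by adding $(-1)^{k_{i+1}+\dots+k_n}$ to $k_i$, for the least $i$ for which the result stays in range.

For $j\pi L\le\theta\le(j+1)\pi L$, define the $j$th *row* by

$$\gamma(\theta)=\begin{cases}(\theta-j\pi L,\ \pi k^j),&j\text{ even},\\ ((j+1)\pi L-\theta,\ \pi k^j),&j\text{ odd}.\end{cases}$$

Put $\Theta=J\pi L$. Extend the first and last rows linearly to $\theta<0$ and $\theta>\Theta$.

Consecutive rows are joined by *bends*. Take $0<\eta<\frac1{10}$ and smooth functions $\alpha,\beta$ as follows:

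- $\alpha(t)=|t|$ for $|t|\ge\eta$, with $0\le\alpha\le\eta$ and $|\alpha'|\le1$ on $[-\eta,\eta]$;
- $\beta(t)=0$ for $t\le-\eta$ and $\beta(t)=1$ for $t\ge\eta$, with $\beta'>0$ in between.

For $0<j<J$ and $t=\theta-j\pi L\in[-\eta,\eta]$, replace the first coordinate of $\gamma$ by $\alpha(t)$ if $j$ is even, and by $\pi L-\alpha(t)$ if $j$ is odd. Replace the other coordinates by $\pi k^{j-1}+\pi\beta(t)(k^j-k^{j-1})$.

The result is a smooth embedded curve with finitely many local shapes. Let $d(y)$ be the distance from $y$ to the curve. For small $r$, the parameter $\theta(y)$ of the nearest point is smooth on $\{d\le2r\}$. There the vector field $X=\nabla\theta/\|\nabla\theta\|^2$ advances $\theta$ at unit rate, preserves $d$, and equals $\gamma'(\theta)+O(d)$. Let $T=\{d\le r\}$.

**The ideal violation.** Change variables by $x=\Psi(y)$, where $x_n=y_n-\delta^{-1}\cos y_1$ and $x_i=y_i$ for $i<n$. Take the linear objective

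$$f=-12\delta x_n=12\cos y_1-12\delta y_n.$$

Let $K=100/r^2$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,r]$ and to $0$ beyond $2r$. Put

$$V=-6\cos y_1+\zeta(d)(Kd^2-\sin2\theta)+100(1-\zeta(d)).$$

Then, for $0<\mu\le1$,

$$\mu f+V=P_s(\theta)+Kd^2+E_0\ \text{ on }T,\qquad E_0=s(\cos y_1-\cos\theta)-12\mu\delta y_n,\tag{9}$$

$$\mu f+V\ge93-12\mu\delta y_n\ \text{ where }d\ge r.\tag{10}$$

The function $\cos y_1-\cos\theta$ vanishes except at the bends, where its derivative along $X$ is $O(\eta+r)$. Choose $\eta$, then $\delta<\frac1{240}$, and then $r\le\kappa/8$, so that the derivative of $E_0$ along $X$ is at most $\kappa/2$ in absolute value on $T$. Its derivative along unit normals to the curve is at most $7$ in absolute value.

Let $\Lambda_0$ be a Lipschitz constant of $\mu f+V$ in $x$, valid for all $L$ and all $\mu\in(0,1]$. Put $\rho_0=1/(4\Lambda_0+4)$. We prove the theorem for $\rho=\rho_0$, since the general case follows by scaling $x$. Let

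$$b=\delta^{-1}+20,\qquad B=[-b,\pi L+b]^n.$$

**Claim 2.** *On $B$, $V$ is a sum of a fixed number of functions $h(x-\pi Lw)$, with $w\in\{0,1\}^n$ and $h$ basic and independent of $L$.*

**Proof.** Use the translates by $\pi\mathbf Z^n$ of one smooth compactly supported function as a partition of unity in $y$. This writes $V$ as a sum of pieces indexed by $l\in\mathbf Z^n$. Only indices with $-c_0\le l_i\le L+c_0$ matter on $B$, where $c_0$ is a sufficiently large constant.

The *type* of $l$ records, for each $i$:

- the value of $l_i$, if $l_i\le c_0$;
- the value of $l_i-L$, if $l_i\ge L-c_0$;
- only the parity of $l_i$, otherwise.

The direction of a row and its neighbours in the Gray order depend only on the parities of the $k_i$ and on which of them equal $0$ or $L$. On each row, $\theta\equiv\pm y_1\pmod{2\pi}$. Hence pieces of one type are translates of one function, which is independent of $L$.

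In each coordinate where only parity is recorded, write the sum as the sum over the whole parity class minus the boundedly many end terms. Terms beyond the stated range do not affect $B$. Expanding gives the required form in the variables $y$. Finally, $\Psi$ commutes with translations by $2\pi\mathbf Z^n$ and moves points a bounded distance, so it preserves that form. ∎

**The constraints.** There are three groups.

The first group consists of $O(L)$ constraints, given by Claim 2 and Lemma 1, whose violation approximates $V$ on $B$, up to a constant, with accuracy $\varepsilon/2$. Let $\Lambda$ bound the sum of the global Lipschitz constants of this violation and of $f$. It is independent of $L$. Take $R>\max(100,\Lambda^2)$, and put

$$t_1=\pi L+\pi,\qquad t_2=t_1+R^{-1/2}.$$

The second group consists of the facet inequalities of a pyramid $\Pi$ with base $\{-\pi\}\times[3-b,\pi L+b-3]^{n-1}$ and apex $A$. We place $A$ far away, in a direction close to the first coordinate axis and parallel to none of the slabs in Lemma 1(a). We can thereby arrange that:

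- the first group holds strictly within distance $3$ of $A$;
- unit vectors from points of $\Pi$ towards $A$ have first component greater than $\frac34$;
- $\Pi$ contains every point with $-\pi\le x_1\le t_1+1$ within distance $1$ of $\Psi(T)$;
- the interior of $B$ contains every point with $x_1\le t_1+1$ within distance $1$ of $\Pi$.

The third group consists of

$$R(x_1-t_1)^2-R(A_1-1-t_1)^2\ge0\tag{11}$$

and the linear constraints

$$2R\Delta\bigl(x_1-t_1+(j-\tfrac12)\Delta\bigr)\ge0,\qquad 1\le j\le\lceil(t_1+b)/\Delta\rceil.$$

On $B$, the violation of these linear constraints approximates $R\max(0,t_1-x_1)^2$, with error at most $R\Delta^2$ in value and $2R\Delta$ in slope. We fix $\Delta$ small, independently of $L$. For distant $A$, constraint (11) is violated throughout $B$.

Now increase all constant terms by small generic amounts. Any $n+1$ of the constraint functions map $\mathbf R^n$ onto a null subset of $\mathbf R^{n+1}$, so afterwards at most $n$ vanish at any point. The approximation estimates are retained, and we keep the name $\Pi$ for the slightly enlarged polytope.

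Finally, multiply the facet inequalities by a large weight. All other terms of $p$ are globally Lipschitz. We can therefore ensure, for $0<\mu\le1$, that $p$ strictly decreases on moving from outside $\Pi$ towards the nearest point of $\Pi$. We can also ensure that $p>\max_\Pi p$ at distance $1$ or more from $\Pi$.

There are $O(L)$ constraints in all. On $B\cap\Pi$, apart from an additive constant that we omit,

$$p=\mu f+V+e-R\max(0,x_1-t_1)^2,\tag{12}$$

where $|e|\le\varepsilon$ and $e$ is $\varepsilon$-Lipschitz on $B$. On the rest of $B$, the right side is a lower bound for $p$.

We take $\varepsilon<\frac1{10}$ so small that $E=E_0+e$ changes at rate at most $\kappa$ along $X$ and at most $8$ along normals. One further smallness condition, also independent of $L$, is imposed in Claim 4.

**Claim 3.** *For $0<\mu\le1$, every local minimizer with $x_1\ge t_2$ solves (1), and $\mu$ is exact.*

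**Proof.** Local minimizers lie in $\Pi$. Suppose that $x\in\Pi$ has $x_1\ge t_2$ and violates (11). Moving towards $A$ reduces that violation at rate at least $\sqrt R>\Lambda$, so $x$ is not a local minimizer.

The part of $\Pi$ where (11) holds is a small polytope near $A$, and it is exactly the feasible set. A local minimizer of $p$ in this polytope minimizes the linear function $f$ over it.

A global minimizer of $p$ exists and lies in $\Pi$. For distant $A$ it cannot have $x_1\le t_2$: the violation of (11) there has order $\|A\|^2$, whereas $f$ varies over $\Pi$ by $O(\|A\|)$. ∎

Call a point of $\Pi\cap\Psi(T)$ a *resting point* if

$$\theta<\Theta+\pi,\qquad \theta\in[0,2\pi/3]\ (\text{mod }\pi),\qquad Kd^2\le\kappa.$$

Our starting point is the resting point $x^0=\Psi(\gamma(0))$.

**Claim 4.** *For $0<\mu\le1$, a $\rho_0$-stable point with $d<r$ and $x_1\le t_2$ is a resting point, and $|P_s'(\theta)|\le\kappa$ there.*

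**Proof.** If $|\sin\theta|<\frac15$, then $P_s'<-\frac35$, and $p$ decreases along $X$. This excludes even local minimizers at the bends, at the base of $\Pi$, and in the range $t_1\le x_1\le t_2$.

Elsewhere, (9) and (12) give $|P_s'|\le\kappa$ on moving along $\pm X$. Moving towards the curve gives $2Kd\le8$, so $Kd^2\le16/K\le\kappa$.

By symmetry, it remains to exclude $\theta\in[2\pi/3,\pi)$ modulo $2\pi$. There

$$\sin\theta\,(8\sin\theta-s)=4\sin^2\theta+2+P_s'\ge1,$$

and so $P_s''=\cos\theta\,(8\sin\theta-s)\le-\frac12$.

Fix $h_0>0$ so small that changing $y_1$ by at most $h_0$ moves $x$ by at most $\rho_0$, keeps $|\sin\theta|>\frac1{10}$, and keeps $P_s''\le-\frac14$. Both $d$ and $E_0$ are constant under this change. The central second difference of $p$ with step $h_0$ is therefore at most $-h_0^2/4+2\varepsilon\rho_0$. This is negative for small $\varepsilon$, contradicting stability. ∎

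**Claim 5.** *Let a stage with $0<\mu\le1$ start at a resting point. Let $\theta^-<\theta^+$ be the members of $\theta_s+2\pi\mathbf Z$ immediately behind and ahead of that point. The stage cannot meet the cross-section $\theta=\theta^-$ of $T$. If $\theta^+\le\Theta+\pi$, it stays in the set $\{d<r,\ \theta^-<\theta<\theta^+\}$.*

**Proof.** Between the starting point and any point of $T$ with $\theta^-\le\theta\le\min(\theta^+,\Theta+\pi)$, the function $E$ changes by at most $(2\pi+2)\kappa$. Also $Kd^2\le\kappa$ at the start. By (8), $p$ exceeds its starting value on the cross-sections concerned. It does so as well where $d=r$, because $Kr^2=100$ and $|P_s|\le7$. ∎

**Proof of Theorem 3.** Choose an even $L$ of order $m$ for which there are at most $m$ constraints. Part (i) follows from the construction and Claim 3.

For (iii), Claims 4 and 5 show that a $\rho_0$-stable run consists of resting points at least until $\theta>\Theta-\pi$. Resting points violate (11).

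Resting points have $\theta\in[0,2\pi/3]\cup[\pi,5\pi/3]$ modulo $2\pi$. When $\mu\ge\frac12$, the barriers $\theta^\pm$ lie in $[7\pi/4,2\pi)$ modulo $2\pi$, so the stage preserves $\lfloor\theta/2\pi\rfloor$. When $\mu<\frac12$, it likewise preserves $\lfloor(\theta-\pi)/2\pi\rfloor$.

Thus a block of consecutive stages on one side of $\frac12$ advances $\theta$ by less than $2\pi$, however long the block is. At least $(JL-1)/2$ blocks are needed, and hence at least $(JL-5)/4$ increases. Since $JL\ge L^n$, this proves (iii).

For (ii), use the alternating parameters. By (5) and Claims 4 and 5, induction gives

$$\theta(x^j)\in[j\pi,\ j\pi+2\pi/3],\qquad 0\le j\le JL.$$

The next stage has $\mu=\frac34$ and starts on the last row, where $k_n=L$. Its starting value is at most $5-12\mu\delta\pi L$. On $B$ we have $12\delta(y_n-\pi L)\le25$. By (10) and (12), every point of $B$ with $d\ge r$ and $x_1\le t_2$ has a larger value of $p$.

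Therefore the path lies in $\{d<r\}$ whenever $x_1\le t_2$. It can enter this half-space only along the last row, and by Claim 5 it cannot pass behind $\theta^-$. By (5) and Claim 4, the remaining part of the half-space contains no $\rho_0$-stable point. So the stage ends with $x_1>t_2$, at a solution by Claim 3. The run has $JL+1=O(m^n)$ stages.

It remains to show that each of these stages has a $\rho_0$-stable end point. Take a lowest point $x'$ of the component of the level set containing the starting point. This component is compact and semialgebraic, so $x'$ is a local minimizer and can be reached by a path. Following $X$ through an angle $\pi/3$ and using (5), we see that $p(x')$ is at least $\frac12$ below the starting value.

If $x_1'\ge t_2$, then $x'$ is a global minimizer by Claim 3. Otherwise $x'$ lies in $\Psi(T)$ with $-1<x_1'<t_1$. By (12) and the choice of $\rho_0$, the ball of radius $\rho_0$ about $x'$ then lies in the same component. In either case $x'$ is $\rho_0$-stable. ∎

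**Corollary 1.** *Fix $n\ge2$, $d\ge2$ and $\rho>0$. Consider polynomial problems of degree at most $d$ with at most $m$ constraints, no more than $n$ of which vanish at any point. Consider starting points from which some $\rho$-stable run with parameters in $(0,1]$ reaches feasibility. In the worst case, the shortest such run has exact order $m^n$ stages as $m\to\infty$.*

**Proof.** Combine Theorems 1 and 3. ∎

## 5. Concluding remarks

In the example of [5], a curved step removes the obstruction and the value of $\mu$ hardly matters. In our examples all curved steps within the level set are available, and $\mu$ is small enough for exactness from the outset. Nevertheless, on problem (6), no rule that keeps $\mu\le1$ and allows only polynomially many increases can succeed for large $n$, although plain alternation does.

The lower bounds concern methods that remain in a connected part of the level set and keep $\mu\le1$. They say nothing about restarts, steps that jump over barriers, or the reweighting of individual constraints.

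Theorem 2 requires no stopping rule, but Theorem 3 does require $\rho>0$. Lemma 1 may create very shallow local minimizers near the tops of the barriers, and stability is used to exclude them. We have not determined whether the order $m^n$ is attained by quadratic problems when a run may stop at such points.
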